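# Semidefinite Representable Cones of Positive Polynomials with No Exact Relaxation in Hildebrand's Hierarchy

Claude

*Autonomous unpublished manuscript*

**Summary.** Hildebrand approximates a cone of positive polynomials with given support by sums of squares (SOS), after monomial changes of variables which preserve the parities of the exponents. We ask whether one of these relaxations must be exact if the cone has a semidefinite representation at all. The answer is no. We give a counterexample with eight monomials in two variables, the least possible number of variables. In four variables we find a semidefinite representable cone containing a polynomial that lies in none of the relaxations. We also show that every integer $\ell\ge2$ can be an obstruction: there is a support of eight monomials in three variables on which $x_i\mapsto x_i^k$ turns all positive polynomials into sums of squares if and only if $\ell$ divides $k$.

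## 1 Introduction

A polynomial which is nonnegative on $\mathbf R^n$ but is not a sum of squares may become one after a monomial substitution. Hildebrand [5] built a hierarchy of semidefinite relaxations on this observation. He identifies two supports if they have the same affine relations and the same linear relations modulo 2. They then define the same abstract cone of positive polynomials, and the SOS cone of each is an inner approximation of it. The basic refinement is $x_i\mapsto x_i^k$ with odd $k$. For the support of the Motzkin polynomial, one of his relaxations is exact.

Power substitutions go back to Reznick [9]. Powers and Reznick [6] proved that forms in $n$ variables derived from the arithmetic-geometric inequality become sums of squares for every $k\ge\max(2,n-2)$, and that the Horn form does so for no $k$. In these examples the prime factors of $k$ play no role. Scheiderer [11] showed that cones of positive polynomials need not be semidefinite representable, in which case no relaxation can be exact. The closest result to ours is due to Bodirsky, Kummer and Thom [1]. They proved that the cone of positive polynomials with given support is semidefinite representable if and only if there is a $k$ such that $p(x_1^k,\dots,x_n^k)$ is a sum of squares for all $p$ in the cone.

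Their exponent may be even. An even substitution sees only one orthant, so they treat the orthants separately, and this leaves Hildebrand's hierarchy. It is natural to ask whether that is necessary: *does every semidefinite representable cone of positive polynomials have an exact relaxation in the sense of [5]?* This would follow if "some $k$" in [1] could be improved to "all large $k$", as in [6]. We have not found either question in the literature.

We answer both in the negative. The positive polynomials of the form
$$A(y)+x^7(b_0+b_1y)+cx^{10},\qquad \deg A\le4, \tag{1}$$
have a semidefinite representation with two blocks of size 18, yet none of Hildebrand's relaxations of this cone is exact. The exponents that work are precisely the even ones. In three variables they can be precisely the multiples of any prescribed integer. Thus a sequence of exponents reaches every semidefinite representable cone only if each positive integer divides one of its terms.

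Sect. 2 fixes notation, and Sect. 3 relates Hildebrand's relaxations to power substitutions. The cone (1) is treated in Sect. 4, where most of the work goes into proving that it is representable. Sect. 5 contains the constructions in three and four variables. Sect. 6 shows that representability of (1) is lost if positivity is required only for $x\ge0$.

## 2 Notation

A *support* is a finite set $\mathcal A\subset\mathbf N^n$ of row vectors such that all vertices of $\operatorname{conv}\mathcal A$ have even entries. Let $\mathcal L_{\mathcal A}$ be the span of the monomials $x^\alpha$, $\alpha\in\mathcal A$. As in [5], *positive* means nonnegative at all real points. The positive polynomials in $\mathcal L_{\mathcal A}$ form a closed convex cone $\mathcal P_{\mathcal A}$ with nonempty interior [5, Lemma 2]. The sums of squares form a subcone $\Sigma_{\mathcal A}$. A set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality.

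Supports $\mathcal A\subset\mathbf N^n$ and $\mathcal A'\subset\mathbf N^{n'}$ are *equivalent* if there is a bijection $\alpha\mapsto\alpha'$ with two properties: it extends to an affine bijection of the affine hulls, and modulo 2 it extends to a linear bijection of the $\mathbf F_2$-spans. Matching coefficients then identifies $\mathcal P_{\mathcal A'}$ with $\mathcal P_{\mathcal A}$ [5, Theorem 1]. The relaxations of [5, Definition 2] are the resulting copies of $\Sigma_{\mathcal A'}$ in $\mathcal P_{\mathcal A}$, and their subcones obtained by restricting the monomials allowed in the squares. We call them *H-relaxations*. A relaxation is *exact* if it equals $\mathcal P_{\mathcal A}$.

A *Puiseux polynomial* is a finite real linear combination of monomials with rational exponents, regarded as a function on the open positive orthant. We use three standard facts.

* **(F1)** If $p=\sum q_j^2$, then the Newton polytope of each $q_j$ lies in half that of $p$ [8]. By clearing denominators, this extends to Puiseux polynomials. In particular, a polynomial which is a sum of squares of Laurent polynomials is SOS.
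* **(F2)** The sums of squares of bounded degree form a closed, semidefinite representable cone.
* **(F3)** A positive polynomial $f(s,v)$, with $s\in\mathbf R$, $v\in\mathbf R^r$ and degree at most 2 in $v$, is SOS [3].

## 3 Levels of the hierarchy

**Definition 1.** *For $k\ge1$, the* level $\Sigma^{(k)}_{\mathcal A}$ *consists of all $p\in\mathcal L_{\mathcal A}$ such that $p(\pm x_1^k,\dots,\pm x_n^k)$ is SOS for every choice of signs. Let $K(\mathcal A)$ be the set of those $k$ for which $\Sigma^{(k)}_{\mathcal A}=\mathcal P_{\mathcal A}$.*

These cones appear in [1]. Since $\mathcal P_{\mathcal A}$ is invariant under sign changes, $k\in K(\mathcal A)$ if and only if $p(x_1^k,\dots,x_n^k)$ is SOS for all $p\in\mathcal P_{\mathcal A}$. Hence $K(\mathcal A)$ is closed under taking multiples. For odd $k$ the signs are immaterial, and $\Sigma^{(k)}_{\mathcal A}$ is the H-relaxation given by the equivalent support $k\mathcal A$.

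**Theorem 1.** [1, Theorem 3.15] *The cone $\mathcal P_{\mathcal A}$ is semidefinite representable if and only if $K(\mathcal A)\neq\emptyset$.*

There are two simple situations in which our question has a positive answer.

**Proposition 1.** *Suppose that all points of $\mathcal A$ are even, or that $\mathcal A$ lies on a line. If $\mathcal P_{\mathcal A}$ is semidefinite representable, then it has an exact H-relaxation.*

*Proof.* In the first case $k\mathcal A$ is equivalent to $\mathcal A$ for every $k$, and Theorem 1 applies. In the second case every $p\in\mathcal P_{\mathcal A}$ has the form $x^\alpha g(x^e)$, where $\alpha$ is even, $e$ is a primitive integer vector and $g$ is univariate. The monomial $x^e$ takes all nonzero real values. So $g$ is positive, and $p$ is SOS by (F3) and (F1). ∎

An H-relaxation may use any number of variables. The next lemma brings it back to the original ones.

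**Lemma 1.** *Let $\mathcal A$ contain $0$ and span $\mathbf R^n$. For every H-relaxation $\Sigma$ of $\mathcal P_{\mathcal A}$ there is a rational $n\times n'$ matrix $M$ of rank $n$ with the following properties.*

*a) If $\alpha$ is an integer combination of points of $\mathcal A$, then $\alpha M\in\mathbf Z^{n'}$, and $\alpha M$ is even if and only if $\alpha$ is even.*

*b) Every $p\in\Sigma$ is a sum of squares of Puiseux polynomials whose exponents $\beta$ satisfy $\beta M\in\mathbf Z^{n'}$.*

*If $\mathcal A$ generates the group $\mathbf Z^n$, then $\Sigma\subset\Sigma^{(k)}_{\mathcal A}$ for some odd $k$.*

*Proof.* Let $\Sigma$ come from $\mathcal A'$, and write the affine bijection as $\alpha'=\alpha M+v$. The point $v$ corresponds to $0$ and is therefore even. Thus $\alpha M\equiv\alpha'$ modulo 2 for $\alpha\in\mathcal A$, which gives a).

Consider an SOS representation of the polynomial in $\mathcal L_{\mathcal A'}$ corresponding to $p$. By (F1), each exponent occurring in the squared polynomials equals $\beta M+v/2$ for a unique $\beta\in\mathbf Q^n$. Replacing it by $\beta$ gives b).

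If $\mathcal A$ generates $\mathbf Z^n$, then by a) the matrix $M$ is integral and has rank $n$ modulo 2. So it has an $n\times n$ minor $\pm k$ with $k$ odd. By Cramer's rule, $\beta M\in\mathbf Z^{n'}$ implies $k\beta\in\mathbf Z^n$. Now apply b) and (F1). ∎

If $\mathcal L_{\mathcal A}$ is invariant under all translations, then $\mathcal P_{\mathcal A}$ is representable only when it equals $\Sigma_{\mathcal A}$. This is due to Fawzi [4], building on [11]. We need a version for translations of a single variable. The limit argument is similar to that of [10].

**Lemma 2.** *Let $\mathcal L_{\mathcal A}$ be invariant under translations of $x_n$, and let $k\in K(\mathcal A)$. Then $p(x_1^k,\dots,x_{n-1}^k,x_n)$ is SOS for every $p\in\mathcal P_{\mathcal A}$.*

*Proof.* For $\varepsilon>0$ the polynomial $p(x_1,\dots,x_{n-1},(x_n-1)/(k\varepsilon))$ lies in $\mathcal P_{\mathcal A}$. Substitute $k$-th powers and then replace $x_n$ by $1+\varepsilon x_n$. We find that
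$$p\Big(x_1^k,\dots,x_{n-1}^k,\frac{(1+\varepsilon x_n)^k-1}{k\varepsilon}\Big)$$
is SOS. Let $\varepsilon\to0$ and use (F2). ∎

## 4 A planar cone with no exact relaxation

The polynomials (1) have the support
$$\mathcal A_*=\{(0,0),(0,1),(0,2),(0,3),(0,4),(7,0),(7,1),(10,0)\}.$$
It generates $\mathbf Z^2$, and $\mathcal L_{\mathcal A_*}$ is invariant under translations of $y$.

**Lemma 3.** *The set $K(\mathcal A_*)$ contains no odd number.*

*Proof.* The polynomial $p=2y^4+y^2+7x^{10}-10x^7y$ is positive by the arithmetic-geometric inequality. If $k\in K(\mathcal A_*)$, then Lemma 2 gives
$$p(x^k,y)=|ay^2+by+c|^2$$
with vectors $a,b,c$ of polynomials in $x$. From $|a|^2=2$ and $|c|^2=7x^{10k}$ we see that $a$ is constant and that $c=x^{5k}\gamma$ with constant $\gamma$. The coefficient of $y^2$ gives
$$|b|^2=1-2x^{5k}\langle a,\gamma\rangle .$$
If $k$ is odd, this forces $\langle a,\gamma\rangle=0$, so $b$ is constant. Then the coefficient of $y$ is a constant multiple of $x^{5k}$. But it equals $-10x^{7k}$. ∎

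### 4.1 Certificates at level two

For a polynomial $A(y)$ of degree at most 4, put
$$p_A(x,y)=A(y)-\tfrac{10}3x^7y+\tfrac73x^{10},\qquad \phi(y)=|y|^{10/3}.$$
The minimum of $p_A$ over $x$ is attained at $x^3=y$ and equals $A(y)-\phi(y)$. So $p_A$ is positive if and only if $A\ge\phi$.

Let $\mathcal S$ be the set of all $A$ for which $p_A(x^2,y)$ is SOS. It is closed, and it is stable under adding positive polynomials of degree at most 4. It is also stable under the *rescalings* $A(y)\mapsto t^{-10/3}A(ty)$, $t>0$. Our aim is to show that $A\ge\phi$ implies $A\in\mathcal S$.

Suppose that $A=B^2+R$ with $\deg B,\deg R\le2$, and let $\theta\in\mathbf R$. Then
$$p_A=(B-\theta x^5)^2+W,\qquad W=R+2\theta x^5B-\tfrac{10}3x^7y+(\tfrac73-\theta^2)x^{10},$$
and $W$ is quadratic in $y$. Write $R=r_2y^2+2r_1y+r_0$ and $2\theta B=s_2y^2+2s_1y+s_0$. The determinant of $W$ as a quadratic form in $(y,1)$ is
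$$\Delta(x)=(r_2+s_2x^5)\big(r_0+s_0x^5+(\tfrac73-\theta^2)x^{10}\big)-\big(r_1+s_1x^5-\tfrac53x^7\big)^2 .$$
Thus $\Delta=\sum d_jx^j$ with $j\in\{0,5,7,10,12,14,15\}$, where
$$\begin{gathered}d_0=r_0r_2-r_1^2,\qquad d_5=r_2s_0-2r_1s_1+r_0s_2,\qquad d_7=\tfrac{10}3r_1,\\ d_{14}=-\tfrac{25}9,\qquad d_{15}=s_2(\tfrac73-\theta^2).\end{gathered}\tag{2}$$

**Lemma 4.** *a) If $r_2,s_2>0$ and $\Delta\ge0$ on $(0,\infty)$, then $A\in\mathcal S$.*

*b) Let $t>0$. If $A-\phi$ and its derivative vanish at $t$, and $B(t)=\theta t^{5/3}$, then $\Delta$ has a zero of order at least 2 at $t^{1/3}$.*

*Proof.* In case a) the polynomial $W(x^2,y)$ is positive, hence SOS by (F3). In case b) both $p_A$ and $(B-\theta x^5)^2$ vanish together with their gradients at $(t^{1/3},t)$. Hence so do $W$ and $\Delta=(r_2+s_2x^5)W-\frac14(\partial_yW)^2$. ∎

If $A\ge\phi$, we call the zeros of $A-\phi$ *contact points*. They are finite in number. The *multiplicity* of a contact point is half the order of the zero. If $0$ is a contact point, then $A\ge\phi$ forces $A''(0)>0$, so its multiplicity is 1.

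**Lemma 5.** *If $A\ge\phi$ has at least two contact points in $[0,\infty)$, counted with multiplicity, then $A\in\mathcal S$.*

*Proof.* After rescaling, two such points are $a=1-\delta$ and $b=1+\delta$ with $0\le\delta\le1$. Put $\pi=(y-a)(y-b)$. Let $H$ be the cubic Hermite interpolant of $\phi$ at the nodes $a,a,b,b$. It depends continuously on $\delta$, and $A=H+\lambda\pi^2$ for some $\lambda$.

*Step 1: $\lambda>5/14$.* Put $u=y-1$ and $D=\delta^2$, and split the binomial series as $\phi=E(u^2)+uO(u^2)$, $|u|<1$. For $D<1$ we have
$$H=E(D)+uO(D)+(u^2-D)\big(E'(D)+uO'(D)\big),$$
and hence
$$\partial_DH=(u^2-D)\big(E''(D)+uO''(D)\big).$$
For $j\ge4$ the coefficient $\binom{10/3}{j}$ has sign $(-1)^j$. So $E''\ge0\ge O''$ on $[0,1)$, and $H(-3)$ increases with $D$. For $D=1$ we have $H=2^{1/3}y^2(4y-2)/3$. Therefore $H(-3)\le-42\cdot2^{1/3}$ for all $\delta$. Now $A(-3)\ge\phi(-3)$ and $\pi(-3)=16-D$ give
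$$256\,\lambda\ \ge\ 27\cdot3^{1/3}+42\cdot2^{1/3}\ >\ 27\cdot1.44+42\cdot1.259\ >\ 256\cdot\tfrac5{14}.$$

*Step 2: $H+\lambda\pi^2\in\mathcal S$ for all $\delta\in[0,1]$ and all $\lambda\ge5/14$.* Since $\mathcal S$ is closed, we may assume $0<a<b$. Put $f(y)=y^{5/3}$. Let $\Lambda$ and $\tilde\Lambda$ be the affine functions with
$$\Lambda(a)=-\tilde\Lambda(a)=f(a),\qquad \Lambda(b)=\tilde\Lambda(b)=f(b).$$
Let $\sigma$ be the slope of $\Lambda$, and put $\tau=(f'(a)+f'(b))/2$. Since $f'$ is strictly concave, $\tau<\sigma$, and both numbers decrease with $\delta$. Their values at $\delta=1$ give
$$\sigma\ge2^{2/3},\qquad\tau\ge\tfrac56\,2^{2/3}.$$

The cubic $H-\Lambda^2$ vanishes at $a$ and $b$. So $H=\Lambda^2+(2\kappa\Lambda+\rho)\pi$ with constants $\kappa,\rho$. Comparing derivatives at $a$ and $b$ yields
$$\kappa+\frac{\rho}{2f(a)}=\frac{\sigma-f'(a)}{b-a},\qquad\kappa+\frac\rho{2f(b)}=\frac{f'(b)-\sigma}{b-a}.$$
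Subtracting, we get $\rho=4f(a)f(b)(1-\tau/\sigma)/(b-a)^2$. Equivalently,
$$\rho\pi=(1-\tau/\sigma)(\tilde\Lambda^2-\Lambda^2).$$

The leading coefficient $h=2\kappa\sigma$ of $H$ is the divided difference $\phi[a,a,b,b]$. This is the mean of $\phi'''/6=\frac{140}{81}y^{1/3}$ with respect to the density $6(y-a)(b-y)/(b-a)^3$ on $[a,b]$. Jensen's inequality gives $0<h\le\frac{140}{81}$, so
$$h^2<2.99<\tfrac{50}{21}\,2^{1/3}\le4\lambda\sigma\tau .$$
Hence $\theta=\kappa/\sqrt\lambda$ satisfies $\theta^2<\tau/\sigma<1$.

Set $B=\theta\Lambda+\sqrt\lambda\,\pi$. Then $H+\lambda\pi^2=B^2+R$ with
$$R=(\tau/\sigma-\theta^2)\Lambda^2+(1-\tau/\sigma)\tilde\Lambda^2 .$$
The root of $\tilde\Lambda$ lies in $(a,b)$. The root of $\Lambda$ lies in $(0,a)$, because $f$ is strictly convex and $f(0)=0$. Consequently $r_2>0$, $r_1<0$ and $r_0r_2>r_1^2$. Moreover, $s_2=2\kappa>0$. By (2), the seven coefficients of $\Delta$ have the signs
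$$+,\ *,\ -,\ *,\ *,\ -,\ +,$$
where $*$ is undetermined. There are at most four sign changes. By Lemma 4b), $\Delta$ has double zeros at $a^{1/3}$ and $b^{1/3}$, and by Descartes' rule these account for all its positive zeros. Thus $\Delta\ge0$ on $(0,\infty)$, and Lemma 4a) applies. ∎

The next lemma does not assume $A\ge\phi$.

**Lemma 6.** *Let $A$ be a quartic with leading coefficient $\lambda\ge2/3$. Suppose that $A(1)=1$, $A'(1)=10/3$, and $A(a)=A'(a)=0$ for some $a\in[-1,0]$. Then $A\in\mathcal S$.*

*Proof.* Put
$$\sigma=\frac1{1-a}\in[\tfrac12,1],\qquad\Lambda=\sigma(y-a),\qquad\pi=(y-a)(y-1),\qquad\kappa=\sigma(\tfrac53-\sigma).$$
The interpolation conditions give $A=\Lambda^2+2\kappa\Lambda\pi+\lambda\pi^2$, and we have $\frac7{12}\le\kappa\le\frac{25}{36}$. Let $\theta=\sqrt{11/15}$. Then $\kappa^2/\theta^2<2/3$. After subtracting a nonnegative multiple of $\pi^2$, we may assume $\lambda=\kappa^2/\theta^2$.

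Now $A=B^2+R$ with $B=\theta\Lambda+\sqrt\lambda\,\pi$ and $R=\frac4{15}\Lambda^2$. Here $r_2>0$ and $s_2=2\kappa>0$. Since $R=r_2(y-a)^2$ and $B(a)=0$, formula (2) gives
$$d_0=d_5=0,\qquad d_7\ge0,\qquad d_{15}=\tfrac{16}5\kappa\ge\tfrac{28}{15}.$$
By Lemma 4b) we can write $\Delta=x^7(1-x)^2\sum_{j=0}^6e_jx^j$. Comparing coefficients and using $d_8=d_9=d_{11}=d_{13}=0$, we obtain
$$e_0=d_7,\qquad e_1=2d_7,\qquad e_2=3d_7,\qquad e_6=d_{15},$$
$$e_4=3d_{15}+2d_{14}\ge\tfrac{28}5-\tfrac{50}9>0,\qquad e_3=\frac{e_2+e_4}2,\qquad e_5=\frac{e_4+e_6}2 .$$
All $e_j$ are nonnegative, so Lemma 4a) applies. ∎

### 4.2 Reduction to three contact points

**Lemma 7.** *Every polynomial $A\ge\phi$ of degree at most 4 belongs to $\mathcal S$.*

*Proof.* The polynomials of degree at most 4 lying between $\phi$ and $A$ form a compact set. We may replace $A$ by an element of this set with least integral over $[0,1]$. Its leading coefficient $\lambda$ is positive.

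Now $A$ has at least three contact points, counted with multiplicity. Otherwise let $\pi$ be the monic polynomial of degree at most 2 with these points as roots. The function $(A-\phi)/\pi^2$ is then bounded below by some $\varepsilon>0$, and $A-\varepsilon\pi^2$ contradicts minimality.

Choose three contact points $a_1\le a_2\le a_3$. If $a_2\ge0$, then Lemma 5 applies, so let $a_2<0$. We claim that $a_3>0$. Indeed, the polynomial $A(-\xi^3)-\xi^{10}$ has at most six terms, and at most four if $0$ is a contact point. It would have at least six positive zeros if $a_3<0$, and at least four if $a_3=0$, counted with multiplicity. Both cases contradict Descartes' rule. We may therefore rescale so that $a_3=1$.

We compare $A$ with the quartics
$$A_t=\tfrac23t^{-2/3}y^4+\tfrac13t^{4/3}y^2,\qquad t>0 .$$
By the arithmetic-geometric inequality $A_t\ge\phi$. The contact points of $A_t$ are $0$ and $\pm t$, each of multiplicity 1.

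Suppose that $t=-a_1\ge1$. The polynomial $F=(A-A_t)/(y-a_1)^2$ has degree at most 2. Writing $A-A_t=(A-\phi)-(A_t-\phi)$, we find
$$F(a_2)<0,\qquad F(0)\ge0,\qquad F(1)\le0,\qquad F(t)\ge0 .$$
The first inequality holds also if $a_1=a_2$, by comparing multiplicities. The first three inequalities show that $F$ is strictly concave and that $F'(1)<0$. For $t>1$ this contradicts $F(t)\ge0$. For $t=1$ it contradicts the double zero of $A-A_1$ at $1$. Hence $-1<a_1\le a_2<0$.

Next put $G=(A-A_1)/(y-1)^2$. Then
$$G(-1)\ge0,\qquad G(a_2)<0,\qquad G(0)\ge0 .$$
So $G$ is a strictly convex quadratic with $G'(0)>0$. In particular, $\lambda>2/3$.

Finally, consider $\psi=A/(y-1)^2$ on $[a_2,0]$. Since $A_1$ has a double zero at $0$, we have $\psi'(0)=G'(0)>0$. At $a_2$ the function $\psi$ agrees to first order with $\phi/(y-1)^2$, whose derivative is negative on $(-\infty,0)$. Hence $\psi'(a)=0$ for some $a\in(a_2,0)$. The quartic $A-\psi(a)(y-1)^2$ satisfies the assumptions of Lemma 6. Since $\psi(a)\ge0$, it follows that $A\in\mathcal S$. ∎

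**Theorem 2.** *A polynomial $p\in\mathcal L_{\mathcal A_*}$ is positive if and only if $p(x^2,y)$ and $p(-x^2,y)$ are both SOS. The set $K(\mathcal A_*)$ consists of the positive even integers. The cone $\mathcal P_{\mathcal A_*}$ is semidefinite representable, but none of its H-relaxations is exact.*

*Proof.* We show that $p(x^2,y)$ is SOS for every $p\in\mathcal P_{\mathcal A_*}$. The polynomials (1) with $c>0$ and $b_1\ne0$ are dense in this cone, so by (F2) it suffices to treat these. A positive scaling of $x$ and an invertible affine substitution in $y$ bring such a polynomial to the form $p_A$. Neither operation affects whether $p(x^2,y)$ is SOS. Now Lemma 7 applies.

Applying this also to $p(-x,y)$ proves the first assertion, whose converse direction is obvious. It follows that the cone is representable and that $2\in K(\mathcal A_*)$. Lemma 3 then determines $K(\mathcal A_*)$. By Lemma 1, every H-relaxation is contained in an odd level and hence is not exact. ∎

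By (F1), each of the two SOS conditions uses only the 18 lattice points of the triangle with vertices $(0,0),(10,0),(0,2)$. By Proposition 1, there is no counterexample on a line.

## 5 Arbitrary divisibility conditions

Fix an integer $\ell\ge2$. The polynomial
$$P_\ell(x,y,w)=1+(\ell-1)x^2+(\ell-1)w^2+x^2y^{2\ell}w^2-2\ell\,xyw$$
is positive by the arithmetic-geometric inequality. Its Newton polytope is twice a Reeve tetrahedron [7], and $P_2(XY,1/Y,YZ)$ is the quartic of Choi and Lam [2]. The classical reason why it is not SOS is that $(1,1,1)$ is not a sum of two lattice points of the tetrahedron; compare [5, Sect. 4.1]. We make part of this obstruction survive power substitutions by keeping the exponents of $w$ integral.

**Lemma 8.** *a) If $P_\ell=\sum_j(a_j+b_jw)^2$ with Puiseux polynomials $a_j,b_j$ in $x,y$, then the monomial $x^{1-1/\ell}$ occurs in some $a_j$.*

*b) If $P_\ell(x,y,z_1-z_2)=\sum_jq_j^2$ with Puiseux polynomials $q_j$ in $x,y,z_1,z_2$, then the monomial $x^{1-1/\ell}$ occurs in some $q_j$.*

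*Proof.* a) We have
$$\sum a_j^2=1+(\ell-1)x^2,\qquad\sum b_j^2=\ell-1+(xy^\ell)^2,\qquad\sum a_jb_j=-\ell xy .$$
By (F1), the $a_j$ contain only powers of $x$, and the $b_j$ only powers of $xy^\ell$. The only way to write $xy$ as a product of two such powers is $x^{1-1/\ell}\cdot(xy^\ell)^{1/\ell}$.

b) Fix $x,y>0$ and $w\in\mathbf R$. For small $\varepsilon>0$, expand $q_j(x,y,\varepsilon^{-1}+w,\varepsilon^{-1})$ by the binomial series in rational powers of $\varepsilon$. The coefficients are polynomials in $w$ and Puiseux polynomials in $x,y$. The squares of these functions add up to $P_\ell(x,y,w)$, so each function stays bounded as $\varepsilon\to0$. It therefore tends to the constant term $\bar q_j$ of its expansion.

Thus $P_\ell=\sum\bar q_j^{\,2}$, which forces $\bar q_j=a_j+b_jw$. Setting $w=0$ shows that $a_j$ comes from the terms of $q_j$ of total degree $0$ in $z_1,z_2$. By (F1) all exponents are nonnegative, so these are the terms free of $z_1$ and $z_2$. Now apply a). ∎

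We now embed this obstruction into two cones which can be described completely. Let $\mathcal A_\ell\subset\mathbf N^3$ be the eight-point support of the polynomials
$$c_0+c_2x^2+x^2y^2Q_1(z)+x^4y^{2\ell+2}Q_2(z),\qquad z\in\mathbf R,\quad\deg Q_i\le2 .$$
Let $\mathcal B_\ell\subset\mathbf N^4$ be the eleven-point support of the polynomials
$$c_0+c_1x+c_2x^2+xyL(z)+Q_1(z)+x^2y^{2\ell}Q_2(z),\qquad z\in\mathbf R^2,$$
where $L$ is a linear form and $Q_1,Q_2$ are quadratic forms. Both convex hulls have even vertices. Note that
$$P_\ell(x,y,xyz)\in\mathcal P_{\mathcal A_\ell},\qquad p_\ell:=P_\ell(x,y,z_1-z_2)\in\mathcal P_{\mathcal B_\ell}.$$

**Theorem 3.** *Let $\ell\ge2$.*

*a) $K(\mathcal A_\ell)=K(\mathcal B_\ell)=\{\ell,2\ell,3\ell,\dots\}$. In particular, both cones are semidefinite representable.*

*b) The polynomial $p_\ell(x^k,y^k,z_1^k,z_2^k)$ is SOS if and only if $\ell$ divides $k$.*

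*c) If $\ell$ is even, then $p_\ell$ lies in no H-relaxation of $\mathcal P_{\mathcal B_\ell}$.*

*Proof.* Let $p$ belong to either cone. Substitute $x=u^\ell$, and put $s=uy$ and $v_0=u^{\ell-1}$. Then $xy=v_0s$ and $xy^\ell=s^\ell$. Put $v=v_0z$ in the case of $\mathcal A_\ell$, and $v=z$ in the case of $\mathcal B_\ell$. In both cases
$$p(u^\ell,y,z)=c(u^\ell)+G(s;v_0,v),$$
where $c(x)=p(x,0,0)$ and $G$ is a quadratic form in $(v_0,v)$ with coefficients in $\mathbf R[s]$.

For fixed $u\ne0$, the pair $(s,v/v_0)$ takes all real values as $(y,z)$ varies. Hence
$$u^{2-2\ell}c(u^\ell)+G(s;1,v')\ge0\qquad\text{for all }u\ne0,\ s,\ v' .$$
So $\gamma=\inf_{u\ne0}u^{2-2\ell}c(u^\ell)$ is finite, and both summands in
$$p(u^\ell,y,z)=\big(c(u^\ell)-\gamma u^{2\ell-2}\big)+\big(G(s;v_0,v)+\gamma v_0^2\big)$$
are positive. They are SOS by (F3). As $s,v_0,v$ are polynomials in $u,y,z$, the polynomial $p(u^\ell,y,z)$ is SOS. Thus all multiples of $\ell$ lie in $K(\mathcal A_\ell)$ and in $K(\mathcal B_\ell)$.

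Conversely, let $k\in K(\mathcal A_\ell)$. By Lemma 2, $P_\ell(x^k,y^k,x^ky^kz)$ is a sum of squares of polynomials, necessarily of degree at most 1 in $z$. Replace $(x,y,z)$ by $(x^{1/k},y^{1/k},w/(xy))$. Lemma 8a) shows that $k(1-1/\ell)$ is an integer, so $\ell\mid k$. In the same way, Lemma 8b) shows that $\ell\mid k$ whenever $p_\ell(x^k,y^k,z_1^k,z_2^k)$ is SOS. This proves a) and b).

For c), suppose that $p_\ell$ lies in an H-relaxation. The support $\mathcal B_\ell$ contains $0$ and spans $\mathbf R^4$, so Lemma 1 provides a matrix $M$. Since $e=(1,0,0,0)\in\mathcal B_\ell$, the integer vector $eM$ has an odd entry. By Lemmas 1b) and 8b), the vector $\frac{\ell-1}{\ell}\,eM$ is integral. This is impossible for even $\ell$. ∎

**Corollary 1.** *Let $n\ge3$, and let $S$ be a set of positive integers. The following are equivalent.*

*1) For every support $\mathcal A\subset\mathbf N^n$ with semidefinite representable $\mathcal P_{\mathcal A}$, some level $\Sigma^{(k)}_{\mathcal A}$ with $k\in S$ is exact.*

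*2) Every positive integer divides an element of $S$.*

*Proof.* Theorem 1 gives 2) ⇒ 1). For the converse, apply Theorem 3a) to $\mathcal A_\ell$, adding unused variables if $n>3$. ∎

We do not know whether the multiples of an integer $\ell>2$ can form the set $K(\mathcal A)$ for a planar support.

## 6 Example

The proof of Lemma 7 certifies positivity on the half-plane $x\ge0$. It nevertheless uses the inequality $A\ge\phi$ at negative $y$, which comes from the other half-plane. We show that this cannot be avoided.

Let $\mathcal A^\dagger$ be obtained from $\mathcal A_*$ by doubling the first coordinate of every point. Then $\mathcal P_{\mathcal A^\dagger}$ is a copy of the cone of polynomials (1) which are nonnegative for $x\ge0$. One such polynomial is
$$p=\tfrac13y^2(2y+1)^2-10x^7y+7x^{10}.$$
Indeed, its nonnegativity for $x\ge0$ is clear if $y\le0$, and follows from $2y+1\ge3y^{2/3}$ if $y>0$.

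Suppose that $\mathcal P_{\mathcal A^\dagger}$ is semidefinite representable. By Theorem 1 and Lemma 2, there is an $m\ge1$ with $p(x^m,y)=|ay^2+by+c|^2$. As in Lemma 3, the vector $a$ is constant and $c=x^{5m}\gamma$ with constant $\gamma$. Comparing the coefficients of $y^4,y^3,y^2$ and $y$ gives
$$|b-a/2|^2=-2x^{5m}\langle a,\gamma\rangle,\qquad\langle b,\gamma\rangle=-5x^{2m}.$$
At $x=0$ these identities yield $b(0)=a/2$, and then $\langle a,\gamma\rangle=0$. The first identity now forces $b=a/2$ for all $x$, which contradicts the second.

Thus $\mathcal P_{\mathcal A^\dagger}$ is not semidefinite representable. The supports $\mathcal A_*$ and $\mathcal A^\dagger$ have the same affine relations and differ only in their relations modulo 2. The representable cone $\mathcal P_{\mathcal A_*}$ is the intersection of two copies of $\mathcal P_{\mathcal A^\dagger}$, one for each half-plane, although neither copy is representable.
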